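\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Memory-Constrained Continual Learning:\\ The Exact Cost of Finite-State LQG Prediction and Control under Slow Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can an agent with finite memory track or control a slowly drifting environment? We give an asymptotically exact answer for stable linear-quadratic-Gaussian (LQG) systems of arbitrary dimension and structure. The agent has $e^B$ states and is otherwise unrestricted. Suppose that the environment changes on a time scale of $1/h$ steps and that $B\sim\frac b2\log(1/h)$, with $b$ not an integer. As $h\to0$, the optimal steady-state cost converges to that of an agent with unlimited memory that may observe only $\lfloor b\rfloor$ directions of the data at a time. When many systems share one memory, $\lfloor b\rfloor$ is replaced by $b$ directions per system. The limit is the value of a semidefinite program, and explicit time-invariant agents approach it. It follows that the mutual information model of capacity can underestimate the necessary memory by an unbounded factor, even at large scale, and can rank sub-problems in the wrong order.
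\end{abstract}

\section{Introduction}

A continual learner sees each observation once, and whatever it wants to use later has to fit in its memory. This raises two questions: what performance does a given memory permit, and what should that memory be spent on?

\citet{wen} study these questions for LQG prediction. They regard a bound on the size of the agent state $S_t$ as the natural constraint. For tractability, they replace it with the bound
\begin{equation}\label{eq:mi}
\I(S_t;H_t)\le B
\end{equation}
on the information that the state holds about the history $H_t$, expecting the two to agree at large scale. They solve the relaxed problem under sufficient conditions, obtain an allocation by reverse water-filling, and propose control as a next step.

Our goal is to solve the problem with the hard constraint, for both prediction and control. We do so in the regime where learning requires averaging over many observations. The environment drifts over $1/h$ steps, each observation carries $O(h)$ information about it, and $h\to0$. This is also the regime of any continuous-time LQG system sampled at a high rate.

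The answer is that \emph{a limit on memory is equivalent to a limit on attention}. Averaging one direction of the data stream occupies $\frac12\log(1/h)$ nats, and no encoding lowers this price. With $B\sim\frac b2\log(1/h)$ nats, the optimal cost converges to $J^*(\lfloor b\rfloor)$ for non-integer $b$, where
\[
J^*(b)=\tr\Pi+\min_{0\preceq Q\preceq I,\ \tr Q\le b}\tr\big(KP(Q)K^\top\big).
\]
Here $\Pi$ and $K$ come from the fully observed problem, and $P(Q)$ is the Kalman error covariance when the directions of the data are observed in the proportions $Q$. For a single system, the cost is therefore a staircase function of $b$. For many systems sharing a memory, the cost per system converges to the convex function $J^*(b)$. Theorem~\ref{thm:main} gives the precise statement.

The result needs no diagonal structure, and its lower bounds cover all nonlinear, randomized and time-varying agents. It also shows that \eqref{eq:mi} does not approximate a hard memory bound at large scale. With any fixed number of nats per coordinate, the relaxation predicts a fixed gain over ignoring the data, while the true gain tends to zero with $h$.

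Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:form} defines the problem. Section~\ref{sec:att} treats an attention-constrained problem that serves as our benchmark. Section~\ref{sec:info} proves two sharp bounds on the information that a finite memory retains. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:alloc} derives the allocation rule, and Section~\ref{sec:end} concludes.

\section{Literature review}\label{sec:lit}

The view of continual learning as learning under a capacity constraint is developed by \citet{kumar} and \citet{wen}. Related work in control constrains information flows \citep{fox,tanaka} or makes an analog memory noisy \citep{tottori}. These formulations do not bound the number of agent states. That repeated quantization accumulates distortion is familiar from network source coding \citep{cuff,yang}.

Finite-state inference about a \emph{fixed} parameter goes back to \citet{hellman} and \citet{leighton}; see \citet{berg} for a survey. \citet{bgw} proved that computing the majority of $L$ random bits with a large constant advantage takes $\Omega(\log L)$ bits of memory, and they proved a direct-sum version. Our Theorem~\ref{thm:entropy} builds on their idea of adding up what the current state knows about past inputs, given the states that preceded those inputs.

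The closest work is that of \citet{wu}, who determine up to constant factors the minimax risk of estimating a fixed Gaussian mean with finitely many states. They prove that after $L$ observations in $\R^m$, a state of $B$ nats has Fisher information of trace at most $L(4B+2m)/\log(L+2)$. They combine this with the van Trees inequality, and their estimator reuses a workspace across groups of coordinates. Both ideas appear below. An exact cost requires more than their inequality provides. Theorem~\ref{thm:entropy} replaces the leading constant $4$ by the sharp constant $2$, with a larger lower-order term, and it holds under feedback. Theorem~\ref{thm:integer} shows that in fixed dimension the bound can be rounded down to an integer. Its counting of information scale by scale is in the spirit of the local entropy averages of \citet{hochman}.

Our benchmark is a sensor scheduling problem. Its convex formulation and its solution by fast switching are essentially due to \citet{leny}. The passage from Fisher information to filtering error follows the method of \citet{bobrovsky}. What is new is that this benchmark gives the value of the finite-memory problem.

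\section{Problem formulation}\label{sec:form}

\subsection{Linear Gaussian prediction and control}

The latent state $\theta_t\in\R^d$ and the observation $Y_t\in\R^m$ obey
\begin{equation}\label{eq:model}
\theta_t=\theta_{t-1}+h(A\theta_{t-1}+Gu_{t-1})+\sqrt h\,\omega_t,
\qquad Y_t=\sqrt h\,C\theta_t+\nu_t .
\end{equation}
Here $u_t$ is the agent's action, $\theta_0\sim\mathcal N(0,\Sigma_0)$, and the $\omega_t$ and $\nu_t$ are independent standard Gaussian vectors. A change of coordinates reduces any nonsingular noise covariances to this case. The matrices are known and do not depend on $h$. We assume that $A$ is Hurwitz, meaning that its eigenvalues have negative real parts. Throughout, $h$ is small enough that $I+hA$ is stable.

The cost of one step is $c(\theta,u)=\theta^\top\Lambda\theta+\|u-F\theta\|^2$. We treat two cases together.
\begin{enumerate}
\item \textbf{Prediction:} $G=0$ and $\Lambda=0$, so that $u_t$ is an estimate of $F\theta_t$.
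\item \textbf{Control:} $G$ is arbitrary and $\Lambda\succ0$. After rescaling $u$, this covers every positive definite quadratic cost.
\end{enumerate}
In both cases there are matrices $\Pi\succeq0$ and $K$ such that $A+GK$ is Hurwitz and
\begin{equation}\label{eq:square}
c(\theta,u)+2\theta^\top\Pi(A\theta+Gu)=\|u-K\theta\|^2\qquad\text{for all }\theta,u .
\end{equation}
For prediction, take $\Pi=0$ and $K=F$. For control, take $K=F-G^\top\Pi$, where $\Pi$ is the stabilizing solution of the Riccati equation $\Pi(A+GF)+(A+GF)^\top\Pi+\Lambda-\Pi GG^\top\Pi=0$.

\subsection{Memory-constrained continual learning}

An agent has a countable state set $\mathcal S$, an initial state independent of the environment, and arbitrary kernels
\[
S_t\sim p_t(\cdot\mid S_{t-1},Y_t),\qquad u_t\sim q_t(\cdot\mid S_t).
\]
To model large scale, we let one agent, with one joint state, face $n$ independent copies of \eqref{eq:model}. Vectors are then stacked, matrices act on each copy, costs add, and a superscript $i$ selects a copy. The \emph{cost} of the agent is
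\[
\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\E\,c(\theta_t,u_t).
\]
Let $\mathcal C_n(h,B)$ be the infimum of the cost over agents with $|\mathcal S|\le e^B$. Let $\mathcal C^{\rm ent}_n(h,B)$ be the infimum under the weaker requirement that the entropy $\Ent(S_t)$ is at most $B$ for all $t$. Thus $\mathcal C^{\rm ent}_n\le\mathcal C_n$. Logarithms are natural.

\section{Attention-constrained prediction and control}\label{sec:att}

We begin with an agent that has unlimited memory but sees only an orthogonal projection of each observation. If it switches rapidly among projections whose average is $Q$, its limiting error covariance is the positive definite solution $P=P(Q)$ of
\begin{equation}\label{eq:ric}
AP+PA^\top+I-PC^\top QCP=0 .
\end{equation}
This interpretation is only motivation. We use just the standard facts that this solution exists, is unique, and makes $A-PC^\top QC$ Hurwitz. Define
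\[
J(Q)=\tr\Pi+\tr\big(KP(Q)K^\top\big),\qquad
J^*(b)=\min\{J(Q):0\preceq Q\preceq I,\ \tr Q\le b\}.
\]
Then $J^*(m)$ is the classical LQG cost, and $J^*(0)$ is the limit as $h\to0$ of the cost of always playing $u=0$. We record a classical variational formula.

\begin{lemma}\label{lem:var}
For every $z\in\R^d$,
\begin{equation}\label{eq:var}
z^\top P(Q)z=\sup_x\Big\{2z^\top x(0)-\int_{-\infty}^0\big(\|\dot x-Ax\|^2+x^\top C^\top QCx\big)\,ds\Big\},
\end{equation}
where $x:(-\infty,0]\to\R^d$ ranges over smooth paths with bounded support. The functions $J$ and $J^*$ are convex. Moreover, $J^*(b)$ is the minimum of $\tr\Pi+\tr Z$ over symmetric $Z,\Omega,Q$ satisfying
\[
\begin{pmatrix}Z&K\\K^\top&\Omega\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}C^\top QC-\Omega A-A^\top\Omega&\Omega\\ \Omega&I\end{pmatrix}\succeq0,\qquad
0\preceq Q\preceq I,\qquad \tr Q\le b .
\]
\end{lemma}

\begin{proof}
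Suppose $\Omega A+A^\top\Omega+\Omega^2\preceq C^\top QC$, which is the second matrix inequality. With $v=\dot x-Ax$,
\[
\tfrac{d}{ds}\,x^\top\Omega x\le\|v\|^2+x^\top C^\top QCx-\|v-\Omega x\|^2 .
\]
So the integral in \eqref{eq:var} is at least $x(0)^\top\Omega x(0)$. By \eqref{eq:ric}, $\Omega=P^{-1}$ satisfies the hypothesis with equality. Hence the supremum is at most $z^\top Pz$.

The solution of $\dot x=(A+P^{-1})x$ with $x(0)=Pz$ attains this value. It decays exponentially as $s\to-\infty$, because $A+P^{-1}=-P(A-PC^\top QC)^\top P^{-1}$. Cutting it off smoothly proves \eqref{eq:var}. Thus $J$ is a supremum of affine functions of $Q$, so its minimum is attained and $J,J^*$ are convex.

Finally, if $(Z,\Omega,Q)$ is feasible and $z^\top$ is row $l$ of $K$, then $z^\top P(Q)z\le\sup_y(2z^\top y-y^\top\Omega y)\le Z_{ll}$. Conversely, $\Omega=P^{-1}$ and $Z=KPK^\top$ are feasible.
\end{proof}

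\section{Information retained by a finite memory}\label{sec:info}

We now ask how much of a stretch of data survives in the agent state. For $s\le t$, define
\begin{gather*}
X_{s,t}=\nu_{s+1}+\dots+\nu_t,\qquad O_{s,t}=(S_s,S_t,\theta_s,\dots,\theta_t),\\
W_{s,t}=\E[X_{s,t}\mid O_{s,t}],\qquad f(s,t)=\E\|W_{s,t}\|^2 .
\end{gather*}
The matrix $\E[W_{s,t}W_{s,t}^\top]$ is the Fisher information in $O_{s,t}$ about a common shift of $\nu_{s+1},\dots,\nu_t$. We think of $f(s,t)/(t-s)$ as the number of directions retained.

The pair $(\theta_t,S_t)$ is a Markov chain. For times $t_0<\dots<t_r$, this has three consequences.
\begin{enumerate}
\item[(M1)] Given the chain at these times, the segments between them are independent, and the law of each depends only on its endpoints. So conditioning a function of segment $j$ on all of $O_{t_0,t_1},\dots,O_{t_{r-1},t_r}$ is the same as conditioning it on $O_{t_{j-1},t_j}$.
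\item[(M2)] The vectors $W_{t_{j-1},t_j}$ are martingale differences. Their conditional covariances are at most $(t_j-t_{j-1})I$.
\item[(M3)] We have $W_{t_0,t_r}=\E[\sum_jW_{t_{j-1},t_j}\mid O_{t_0,t_r}]$. Hence
\[
\E\Big\|\sum_jW_{t_{j-1},t_j}-W_{t_0,t_r}\Big\|^2=\sum_jf(t_{j-1},t_j)-f(t_0,t_r).
\]
In particular, $f$ is subadditive.
\end{enumerate}

\paragraph{Time averages.}
If an agent has cost $O(1)$, the long-run averages of $\E\|\theta_t\|^2$ and $\E\|u_t\|^2$ are $O(n)$. In control this holds because $c$ is positive definite. In prediction it holds because $A$ is Hurwitz.

For an agent of finite cost, we can therefore choose horizons $T\to\infty$ along which $\E\|\theta_T\|^2/T\to0$. By a diagonal argument, we can also make the averages over $t<T$ of the second moments of $(\theta_t,u_t)$ and of $W_{t-\ell,t}$ converge, for every $\ell$. We write $\langle\cdot\rangle$ for these limits. Shifting time does not change the average of a bounded sequence, and delaying a nonnegative sequence does not increase its average.

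\paragraph{Removing feedback.}
Delete the term $Gu$ from \eqref{eq:model} during the steps in $(s,t]$. By the chain rule, the relative entropy of the true law of $(\theta,\nu,S,u)$ up to time $t$ with respect to this \emph{open-loop law} is
\begin{equation}\label{eq:kl}
\kappa_{s,t}=\frac h2\sum_{r=s}^{t-1}\E\|Gu_r\|^2 .
\end{equation}
Under the open-loop law, $\nu_{s+1},\dots,\nu_t$ are independent of the past and of $\theta_s,\dots,\theta_t$.

\subsection{The price of one direction}

\begin{theorem}[Entropy bound]\label{thm:entropy}
Suppose that an agent of finite cost has $\Ent(S_t)\le B$ for all $t$. Let $\gamma_i=2^{-i}\langle f(t-2^i,t)\rangle$. Then, for all integers $N,p\ge1$,
\[
\frac{N\log2}{2}\,\gamma_N\le B+2^{N+p}h\,\langle\E\|Gu_t\|^2\rangle+nm\big(N2^{-p}+\sqrt{Np}\big).
\]
\end{theorem}

\begin{proof}
Let $\phi(\ell)=\langle f(t-\ell,t)\rangle$. By (M2) and (M3), $\phi$ is subadditive and $nm\ge\gamma_0\ge\gamma_1\ge\dots\ge0$.

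Fix a large $t$. For $0\le i<N$ and $2^{p-1}<l\le2^p$, consider the interval $(s,s']=(t-l2^i,\,t-(l-1)2^i]$. These intervals are disjoint and lie in $(t_0,t]$, where $t_0=t-2^{N+p-1}$.

Write $W_{s,t}$ as a function of $O_{s,t}$. Let $Z_s$ be this function divided by $t-s$, with a new variable $\sigma$ in place of the argument $S_t$. Set
\[
\Upsilon=\sum_{(s,s']}\Big(Z_s^\top X_{s,s'}-\frac{s'-s}2\|Z_s\|^2\Big).
\]
We compare two laws. The first is the true law with $\sigma=S_t$. The second is the open-loop law on $(t_0,t]$, with $\sigma$ drawn independently from the true distribution of $S_t$. Their relative entropy is $\kappa_{t_0,t}+\Ent(S_t)$.

Under the second law, condition on $\sigma$, on the path of $\theta$, and on the past up to $t_0$. Each $Z_s$ is then determined at time $s$, and the later noises remain standard Gaussian. So $e^\Upsilon$ has mean one. The Donsker--Varadhan inequality gives, under the true law,
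\begin{equation}\label{eq:dv}
\E\Upsilon\le B+\kappa_{t_0,t}.
\end{equation}

We bound each term of $\E\Upsilon$ from below. Let $\Delta=W_{s,s'}+W_{s',t}-W_{s,t}$. By (M1) and (M2),
\[
\E[W_{s,t}^\top X_{s,s'}]=\E[W_{s,t}^\top W_{s,s'}]=f(s,s')-\E[\Delta^\top W_{s,s'}].
\]
Put $a=2^i$. By (M3), the time average of $\E\|\Delta\|^2$ is $\delta_{i,l}=\phi(a)+\phi((l-1)a)-\phi(la)$. Use Cauchy--Schwarz together with $\phi(a)\le nma$ and $\phi(la)\le la\gamma_i$. The time average of the term $(i,l)$ is then at least
\[
\frac{a\gamma_i-\sqrt{nma\,\delta_{i,l}}}{la}-\frac{a\,\phi(la)}{2l^2a^2}
\ \ge\ \frac{\gamma_i}{2l}-\frac1l\sqrt{\frac{nm\,\delta_{i,l}}a}.
\]
The sum of the $\delta_{i,l}$ over $l$ telescopes:
\[
\sum_l\delta_{i,l}=2^{p-1}\phi(a)+\phi(2^{p-1}a)-\phi(2^pa)\le2^pa(\gamma_i-\gamma_{i+p}).
\]
Also $\sum_ll^{-2}\le2^{-p}$ and $\sum_ll^{-1}\ge\log2-2^{-p}$. By Cauchy--Schwarz, scale $i$ contributes at least
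\[
\tfrac12(\log2-2^{-p})\gamma_i-\sqrt{nm(\gamma_i-\gamma_{i+p})}.
\]
Since $\sum_{i<N}(\gamma_i-\gamma_{i+p})\le pnm$, the square roots sum to at most $nm\sqrt{Np}$. Now use $\gamma_N\le\gamma_i\le nm$, and average \eqref{eq:dv} over $t$ using \eqref{eq:kl}.
\end{proof}

\subsection{Only whole directions count}

Entropy is an average, so an entropy budget can pay for a counter that is in use part of the time. A bound on the number of states cannot be shared over time in this way.

Call a process $S_t\sim p_t(\cdot\mid S_{t-1},\nu_t)$ with a fixed initial state a \emph{machine}, where $\nu_t\in\R^m$. Define $W$ and $f$ with $O_{s,t}=(S_s,S_t)$. Properties (M1)--(M3) hold, also conditionally on the state at any earlier time. Let $\Phi(L,B)$ be the supremum of $f(0,L)/L$ over machines with at most $e^B$ states.

\begin{theorem}[Integer bound]\label{thm:integer}
Fix $m$ and an integer $k\ge0$. Let $L=2^N\to\infty$, and suppose $\limsup 2B/\log L<k+1$. Then $\limsup\Phi(L,B)\le k$.
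\end{theorem}

The proof finds an event of positive probability on which the retained information has rank at least $k+1$ at every time scale. It then charges every scale separately.

\begin{proof}
Suppose that a sequence of machines has $f(0,L)/L\ge k+2\epsilon$, where $\epsilon>0$. Put $r=k+1\le m$ and $\lambda=\epsilon/m$. We show that $\liminf2B/\log L\ge r$ along this sequence.

\emph{Step 1: a matrix submartingale.}
Let $T$ be uniform on $\{0,\dots,L-1\}$ and independent of the machine. For $0\le i\le N$, put $\ell_i=2^{N-i}$ and $T_i=\ell_i\lfloor T/\ell_i\rfloor$. Let $\mathcal G_i$ be generated by $(T_j,S_{T_j})_{j\le i}$, and define
\[
\Gamma_i=\ell_i^{-1}\,\E\big[W_{T_i,T_i+\ell_i}W_{T_i,T_i+\ell_i}^\top\mid\mathcal G_i\big].
\]
By (M2) and (M3), $0\preceq\Gamma_i\preceq I$ and $\Gamma_i\preceq\E[\Gamma_{i+1}\mid\mathcal G_i]$.

Let $\mathcal E$ be the event that $\tr\Gamma_i\ge k+\epsilon$ for all $i$. Stopping at the first failure gives $k+2\epsilon\le m\Pp(\mathcal E)+k+\epsilon$. Hence $\Pp(\mathcal E)\ge\lambda$. On $\mathcal E$, the $r$-th largest eigenvalue $\lambda_r(\Gamma_i)$ is at least $\lambda$ for all $i$, since $\tr\Gamma_i\le k+m\lambda_r(\Gamma_i)$.

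For an integer $p$ chosen below, put $\eta_i=\E[\|\Gamma_{i+p}-\Gamma_i\|_F\mid\mathcal G_i]$. The submartingale property and $\Gamma_i\succeq0$ give $\E\tr(\Gamma_i(\Gamma_{i+p}-\Gamma_i))\ge0$. Therefore
\begin{equation}\label{eq:eta}
\sum_{i\le N-p}\E\eta_i^2\le\sum_{i\le N-p}\big(\E\|\Gamma_{i+p}\|_F^2-\E\|\Gamma_i\|_F^2\big)\le pm .
\end{equation}

\emph{Step 2: the final state locates an earlier partial sum.}
Fix an integer $g\ge1$ and a power of two $R\le2^g$. In this step and the next, condition on $\mathcal G_i$. Write $a=T_i$, $\ell=\ell_{i+g}$ and $V_t=W_{a,t}/\sqrt\ell$. Then $T_{i+g}=a+j\ell$, with $j$ uniform on $\{0,\dots,2^g-1\}$. We claim that
\begin{equation}\label{eq:local}
\E\|V_T-V_{T_{i+g}}\|^2\le4m .
\end{equation}
By subadditivity, $e(t)=m(t-a)-f(a,t)$ is nondecreasing. For $t'\le t\le t'+\ell$, write $W_{a,t}-W_{a,t'}=W_{t',t}-\Delta$. Then $\E\|W_{t',t}\|^2\le m\ell$, and (M3) gives $\E\|\Delta\|^2\le e(t'+\ell)-e(t')$. Averaged over $t'=a+j\ell$, the last quantity is at most $2^{-g}m\ell_i=m\ell$. This proves \eqref{eq:local}.

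\emph{Step 3: that partial sum is spread out.}
Let $D=1+(4R^3/\lambda)^{r/2}$. We claim that there are $p\ge g$ and $\eta>0$, depending only on $m,R,g$, such that the conditions
\begin{equation}\label{eq:good}
\lambda_r(\Gamma_i)\ge\lambda,\qquad\eta_i\le\eta,\qquad j\ge2^g/R
\end{equation}
imply, for each such fixed $j$,
\begin{equation}\label{eq:anti}
\sup_v\ \Pp\big(\|V_{a+j\ell}-v\|\le R\big)\le D\,2^{-gr/2}.
\end{equation}

Split $(a,a+\ell_i]$ into $2^p$ equal pieces. Let $\xi_1,\dots,\xi_{2^p}$ be their $W$-vectors divided by $\sqrt\ell$. These are martingale differences. Their conditional covariances $\Sigma_l$ satisfy $\sum_l\E\|\Sigma_l-2^{g-p}\Gamma_i\|_F=2^g\eta_i$. Jensen's inequality gives $\E\|\xi_l\|^3=O(2^{3(g-p)/2})$.

Let $\xi$ be the sum of the first $j2^{p-g}$ of these vectors. By subadditivity, the right side of (M3) for this prefix is at most its value for the whole interval. Hence
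\[
\E\|\xi-V_{a+j\ell}\|^2\le2^g\,\E\tr(\Gamma_{i+p}-\Gamma_i)\le2^g\sqrt m\,\eta_i .
\]
Take a smooth function $\psi$ with values in $[0,1]$ that equals one on the ball of radius $R$ and vanishes outside the ball of radius $2R$. Following Lindeberg, replace the $\xi_l$ one at a time, starting from the last, by independent $\mathcal N(0,2^{g-p}\Gamma_i)$ vectors, and expand $\psi$ to second order. For $\zeta\sim\mathcal N(0,j\Gamma_i)$, this gives
\[
\big|\E\psi(V_{a+j\ell}-v)-\E\psi(\zeta-v)\big|=O\big(\sqrt{\eta_i}+\eta_i+2^{-p/2}\big),
\]
with a constant depending only on $m,R,g$. Choose $p$ and $\eta$ so that this error is at most $2^{-gm/2}$. Projecting onto the top $r$ eigenvectors of $\Gamma_i$ gives $\E\psi(\zeta-v)\le(2R/\sqrt{j\lambda})^r$. Together these bounds prove \eqref{eq:anti}.

\emph{Step 4: counting states.}
Let $\pi_i$ be the probability that the machine moves from state $S_{T_i}$ at time $T_i$ to state $S_T$ at time $T$. Put $\iota_i=\log(\pi_{i+g}/\pi_i)$. Given $(\mathcal G_i,T)$, the density of $(S_{T_{i+g}},S_T)$ with respect to the product of its marginals is $e^{\iota_i}$. In particular, $\Pp(\iota_i\le-y)\le e^{-y}$, so the negative part of $\iota_i$ has mean at most one.

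Let $\mathcal A_i$ be the event that \eqref{eq:good} holds and $\|V_T-V_{T_{i+g}}\|\le R$. Under the product of the marginals, $V_T$ and $V_{T_{i+g}}$ are conditionally independent. So $\mathcal A_i$ has probability at most $D2^{-gr/2}$ under that law. Set
\[
x=\tfrac12gr\log2-\log(DR),
\]
which is positive for large $g$. A change of measure gives $\Pp(\mathcal A_i,\,\iota_i\le x)\le1/R$. Since $\Pp(j<2^g/R)=1/R$, Markov's inequality and \eqref{eq:local} yield
\[
\E[\iota_i\mathbf 1_{\mathcal E}]\ge x\Big(\Pp(\mathcal E)-\frac{2+4m}R-\frac{\E\eta_i^2}{\eta^2}\Big)-1 .
\]

Sum this over $i=0,g,\dots,(N'-1)g$, where $N'=\lfloor(N-p)/g\rfloor$. The $\iota_i$ telescope to at most $-\log\pi_0$. There are at most $e^B$ states, so $\Pp(-\log\pi_0>B+y)\le e^{-y}$ and $\E[-\mathbf 1_{\mathcal E}\log\pi_0]\le\Pp(\mathcal E)B+1$. With \eqref{eq:eta},
\[
\Pp(\mathcal E)B+1\ge N'x\Big(\Pp(\mathcal E)-\frac{2+4m}R\Big)-\frac{xpm}{\eta^2}-N'.
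\]
Use $\Pp(\mathcal E)\ge\lambda$ and let $N\to\infty$ to obtain
\[
\liminf\frac{2B}{\log L}\ge\frac2{g\log2}\Big[x\Big(1-\frac{2+4m}{R\lambda}\Big)-\frac1\lambda\Big].
\]
The constant $D$ does not depend on $g$. Letting $g\to\infty$ and then $R\to\infty$ makes the right side tend to $r$.
\end{proof}

A controller might try to use the environment as additional memory. Over short blocks, this does not help.

\begin{corollary}\label{cor:feedback}
Let $n=1$ and $h\to0$. Consider agents with bounded cost and at most $e^B$ states. Suppose that $L$, $B$ and $k$ are as in Theorem~\ref{thm:integer} and that $hL\to0$. Then $\limsup\langle f(t-L,t)\rangle/L\le k$.
\end{corollary}

\begin{proof}
Fix $R\ge1$. Put $X=X_{t-L,t}/\sqrt L$, $w=W_{t-L,t}/\sqrt L$ and $w'=w\mathbf 1\{\|w\|\le R\}$. Let $\varphi=2X^\top w'-\|w'\|^2$. Since $\E\|w\|^4\le\E\|X\|^4$,
\[
\E\varphi=\E\|w'\|^2\ge f(t-L,t)/L-O(R^{-2}).
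\]
Under the open-loop law on $(t-L,t]$, the agent is a machine once we condition on $S_{t-L}$ and on the path of $\theta$. Since $w'$ is a function of $O_{t-L,t}$, the mean of $\varphi$ under that law is at most $\Phi(L,B)$.

Under both laws, $\varphi$ has $L^2$ norm $O(R^2)$. By Pinsker's inequality and Cauchy--Schwarz, its two means differ by $O(R^2\kappa_{t-L,t}^{1/4})$. By \eqref{eq:kl} and Jensen's inequality, the time average of this error is $O(R^2(hL)^{1/4})$. Let $h\to0$ and then $R\to\infty$.
\end{proof}

\section{Memory-constrained continual learning in steady state}\label{sec:main}

We can now state the main result. Write $\beta=\frac12\log(1/h)$.

\begin{theorem}[Optimal cost under a memory constraint]\label{thm:main}
Consider either prediction or control. Let $h\to0$, and let $n=n(h)$ and $B=B(h)\ge0$ satisfy $B/(n\beta)\to b\in[0,\infty)$.
\begin{enumerate}
\item[(a)] \textbf{One system.} If $n=1$ and $b$ is not an integer, then $\mathcal C_1(h,B)\to J^*(\lfloor b\rfloor)$. The same holds for integer $b$ if $B-b\beta\to+\infty$.
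\item[(b)] \textbf{Large scale.} If $n\to\infty$, at any rate, then $\mathcal C_n(h,B)\to J^*(b)$.
\item[(c)] \textbf{Entropy constraint.} For every choice of $n(h)$, $\mathcal C^{\rm ent}_n(h,B)\to J^*(b)$.
\end{enumerate}
In each case, time-invariant agents approach the limit.
\end{theorem}

The proof combines Section~\ref{sec:info} with two lemmas. The first converts retained information into cost, and the second builds an agent.

\subsection{From retained information to cost}

\begin{lemma}\label{lem:cost}
Let $h\to0$, with $n(h)$ arbitrary, and choose $L=L(h)$ such that $\tau=hL\to0$. Consider agents with bounded cost, and suppose that
\[
Q_h=\frac1{nL}\sum_{i=1}^n\big\langle\E[W^i_{t-L,t}(W^i_{t-L,t})^\top]\big\rangle
\]
converges to $Q$. Then the lower limit of their costs is at least $J(Q)$.
\end{lemma}

\begin{proof}
By \eqref{eq:model} and \eqref{eq:square},
\[
\E\,\theta_{t+1}^\top\Pi\theta_{t+1}-\E\,\theta_t^\top\Pi\theta_t\ge h\big(n\tr\Pi+\E\|u_t-K\theta_t\|^2-\E c(\theta_t,u_t)\big).
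\]
The time average of the left side is zero. So the cost is at least $\tr\Pi+\frac1n\langle\E\|u_t-K\theta_t\|^2\rangle$.

Fix a row $z^\top$ of $K$ and a path $x$ as in Lemma~\ref{lem:var}. For a copy $i$ and a large time $t$, let $e$ be $z^\top\theta^i_t$ minus the conditional mean, given $S_t$, of the corresponding coordinate of $u^i_t$. The squared error in that coordinate has mean at least $\E e^2$. It thus suffices to show that the average of $\E e^2$ over $t$ and $i$ is asymptotically at least the expression in braces in \eqref{eq:var}. Constants below may depend on $x$, but not on $n$.

Put $x_s=x(h(s-t))$ and $v_s=(x_s-x_{s-1})/h-Ax_{s-1}$ for $s\le t$. Keep the agent's internal randomness fixed. Shift $\omega_s^i$ by $\epsilon\sqrt h\,v_s$ and $\nu^i_s$ by $-\epsilon\sqrt h\,Cx_s$. By induction on $s$, this shifts $\theta^i_s$ by $\epsilon x_s$ and changes no observation, state or action. So it shifts $e$ by $\epsilon z^\top x(0)$. Differentiating the Gaussian change of measure at $\epsilon=0$, which is valid because $e\in L^2$, gives
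\[
\E[e(\Xi_\omega-\Xi_\nu)]=z^\top x(0),\qquad
\Xi_\omega=\sqrt h\sum_sv_s^\top\omega^i_s,\qquad
\Xi_\nu=\sqrt h\sum_s(Cx_s)^\top\nu^i_s .
\]

Cover the support of these sums by $O(1/\tau)$ blocks $(t-(j+1)L,\,t-jL]$, $j\ge0$. Let $O_j$ and $W_j$ be the variables of block $j$, and let a hat denote conditional expectation given all the $O_j$. Since $e$ is a function of $O_0$, expanding $\E(e-\hat\Xi_\omega+\hat\Xi_\nu)^2\ge0$ gives
\begin{equation}\label{eq:vt}
\E e^2\ge2z^\top x(0)-\E\hat\Xi_\omega^2-\E\hat\Xi_\nu^2+2\E[\hat\Xi_\omega\hat\Xi_\nu].
\end{equation}
We treat the last three terms in turn.

First, $\E\hat\Xi_\omega^2\le h\sum_s\|v_s\|^2\to\int\|\dot x-Ax\|^2$.

Second, replacing $Cx_s$ in block $j$ by $y_j=Cx(-j\tau)$ changes $\Xi_\nu$ by $O(\tau)$ in $L^2$. So (M1) and (M2) give
\[
\E\hat\Xi_\nu^2=h\sum_jy_j^\top\E[W^i_j(W^i_j)^\top]y_j+O(\tau).
\]
Its average over $t$ and $i$ is $\tau\sum_jy_j^\top Q_hy_j+O(\tau)$, which converges to $\int x^\top C^\top QCx$.

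Third, $\E[\Xi_\omega\Xi_\nu]=0$, so the cross term satisfies $\E[\hat\Xi_\omega\hat\Xi_\nu]=\E[(\hat\Xi_\omega-\Xi_\omega)\Xi_\nu]$. By (M1), $\Xi_\omega-\hat\Xi_\omega$ is a sum of martingale differences, one per block. By \eqref{eq:model}, the part of $\Xi_\omega$ in block $j$ is a function of $O_j$ minus $h\sum_sv_s^\top Gu^i_{s-1}$, with $s$ ranging over the block. Hence
\[
\E(\Xi_\omega-\hat\Xi_\omega)^2\le O(h^2L)\sum_s\E\|u^i_{s-1}\|^2,
\]
where the sum now runs over all the blocks. The average of the right side over $t$ and $i$ is $O(\tau)$. Since $\E\Xi_\nu^2=O(1)$, the cross term averages to $O(\sqrt\tau)$.

Insert these limits in \eqref{eq:vt}, take the supremum over $x$, and sum over the rows of $K$.
\end{proof}

\subsection{A finite-state agent}

Let $n=1$. Suppose $Q=\sum_j\mu_jU_jU_j^\top$, where $\mu$ is a finitely supported probability vector and $U_j\in\R^{m\times k_j}$ has orthonormal columns. Write $P=P(Q)$. Fix small constants $\delta$ and $\tau$, let $R=\tau^{-2}$, and assume $h\le\tau$.

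The agent keeps a coarse estimate of the whole latent state and fine counters for a few directions of the data. Its state holds an index $j$ and a mode, \emph{awake} or \emph{asleep}. When it is awake, the state also holds
\begin{itemize}
\item an estimate $z\in\tau^2\mathbb Z^d$ with $\|z\|\le R$;
\item a counter $a\in\tau\mathbb Z^{k_j}$ with $\|a\|\le R/\sqrt h$, or an overflow symbol.
\end{itemize}
It plays $u=Kz$, where $z=0$ when it is asleep. It starts awake, with $z=0$, $a=0$ and $j\sim\mu$. On receiving $Y_t$, it does the following.
\begin{enumerate}
\item \textbf{Accumulate.} If it is awake and has not overflowed, it adds $U_j^\top Y_t$ to $a$. It rounds each coordinate at random, without bias, to a neighboring grid point. It records an overflow if $a$ leaves its range.
\item \textbf{Consolidate.} With probability $h/\tau$, it ends the current block. An awake agent then rounds
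\[
z+\tau(A+GK-PC^\top QC)z+\sqrt h\,PC^\top U_ja
\]
to the nearest grid point $z^+$. It falls asleep if it has overflowed or $\|z^+\|>R$, and otherwise replaces $z$ by $z^+$. A sleeping agent instead wakes, with $z=0$, with probability $\delta\tau$. Finally, $a$ is reset to zero and $j$ is redrawn from $\mu$.
\end{enumerate}
Sleep lets the environment relax after the rare events on which the grid is too small. Because blocks have random lengths, no clock is needed.

\begin{lemma}\label{lem:agent}
For every $\epsilon>0$, one can choose $\delta$, $\tau$ and a constant $B_\epsilon$ such that, for all $h\le\tau$, this agent has cost at most $J(Q)+\epsilon$ and satisfies
\[
\log|\mathcal S|\le\beta\max_jk_j+B_\epsilon,\qquad \sup_t\Ent(S_t)\le\beta\tr Q+B_\epsilon .
\]
\end{lemma}

\begin{proof}
For fixed $\tau$, there are $O(h^{-k_j/2})$ states with index $j$. At every time the index has law $\mu$, and $\sum_j\mu_jk_j=\tr Q$. This gives both memory bounds. Appendix~\ref{app:agent} shows that the cost is at most $J(Q)+O(\sqrt\tau)$, uniformly in $h\le\tau$.
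\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.}
Take agents whose costs are within $o(1)$ of optimal. Their costs are bounded, since playing $u=0$ is allowed. Let $L=2^N$ be the largest power of two not exceeding $1/(h\log(1/h))$. Then $hL\to0$ and $\frac12\log L\sim\beta$.

Every subsequence has a further subsequence on which $Q_h$ converges to some $Q$, and $0\preceq Q\preceq I$ by (M2). We have $\tr Q_h=\gamma_N/n$. Apply Theorem~\ref{thm:entropy} with $p$ fixed, divide by $\frac12nN\log2$, and let $h\to0$. This gives $\tr Q\le b+2^{1-p}m/\log2$. As $p$ is arbitrary, $\tr Q\le b$. In case (a), Corollary~\ref{cor:feedback} gives $\tr Q\le\lfloor b\rfloor$. Lemma~\ref{lem:cost} now yields all three lower bounds.

\emph{Upper bounds.}
The one-state agent $u=0$ approaches $J^*(0)$. So assume $b\ge1$ in (a), and $b>0$ in (b) and (c).

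For an integer $k$, the vertices of $\{q\in[0,1]^m:\sum_lq_l\le k\}$ are $0$--$1$ vectors. By diagonalization, every $Q$ with $0\preceq Q\preceq I$ and $\tr Q\le k$ is therefore a finite mixture of projections of rank at most $k$. Part (a) follows from Lemma~\ref{lem:agent} with $k=\lfloor b\rfloor$, because $B-k\beta\to\infty$.

For (b) and (c), fix $b'\in(0,b)$ and a minimizer $Q$ for $J^*(b')$. For (c), run the agent of Lemma~\ref{lem:agent} on each copy. The entropy is at most $n(b'\beta+B_\epsilon)$, which is at most $B$ for small $h$.

For (b), fix $n_0$ with $b'+1/n_0<b$, and split the copies into groups of $n_0$. Treat each group as one system, with the matrix $I_{n_0}\otimes Q$. By part (a), $\lceil n_0b'\rceil\beta+O(1)$ nats suffice for a group to have cost at most $J(Q)+\epsilon$ per copy. The total memory is at most $B$ for small $h$. Play $u=0$ on the fewer than $n_0$ remaining copies, which adds $O(1/n)$ to the cost.

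Finally let $\epsilon\to0$ and $b'\uparrow b$. The convex function $J^*$ is continuous on $(0,\infty)$.
\end{proof}

\section{Optimal memory allocation}\label{sec:alloc}

\subsection{Scalar systems}

Consider prediction with $d=m=1$, $A=-\alpha$, $C\ne0$ and $F=1$. Solving \eqref{eq:ric} gives
\[
P(q)=\frac1{\alpha+\sqrt{\alpha^2+C^2q}} .
\]
The prior variance is $P(0)$, and the Kalman error is $P(1)$.

Give $n$ copies a total budget $B=nB_0$, with $B_0>0$ fixed. Under the relaxation \eqref{eq:mi}, the optimal cost per copy is given by \citet[Sections 7.1--7.2]{wen}. As $h\to0$, it tends to $P(1)+e^{-2B_0}(P(0)-P(1))$. The true cost behaves differently.

\begin{corollary}\label{cor:gap}
For every fixed $B_0$, $\mathcal C_n(h,nB_0)\to P(0)$ as $h\to0$, uniformly in $n$. As $n\to\infty$ and $h\to0$, the memory per copy that is necessary and sufficient for an error $D\in(P(1),P(0))$ is
\[
(1+o(1))\,\frac{1-2\alpha D}{C^2D^2}\cdot\frac12\log\frac1h .
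\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(c) with $b=0$, since $n(h)$ is arbitrary and $u=0$ is allowed. For the second, $P$ is strictly decreasing, and $P(q)=D$ when $q=(1-2\alpha D)/(C^2D^2)$. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}
The gap arises because \eqref{eq:mi} does not charge for the noise that an agent injects into its own state. In a finite memory, rounding noise takes up space. If the state set is countable and the initial state and updates are deterministic, then $\I(S_t;H_t)=\Ent(S_t)$, so the lower bound in Theorem~\ref{thm:main}(c) applies under \eqref{eq:mi} too. Parts (b) and (c) show that, in the present regime, entropy is a relaxation that does become exact at large scale.
\end{remark}

\subsection{Diagonal systems}

For a general system, Lemma~\ref{lem:var} computes the optimal allocation $Q$. For independent sub-problems, it takes a simple form.

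\begin{corollary}
Let $A=-\diag(\alpha_l)$, $C=\diag(C_l)$ and $K^\top K=\diag(w_l)$. Then
\[
J^*(b)=\tr\Pi+\min\Big\{\sum_l\frac{w_l}{\alpha_l+\sqrt{\alpha_l^2+C_l^2q_l}}\ :\ 0\le q_l\le1,\ \sum_lq_l\le b\Big\}.
\]
\end{corollary}

\begin{proof}
For a diagonal sign matrix $E$, \eqref{eq:ric} gives $P(EQE)=EP(Q)E$, so $J(EQE)=J(Q)$. Average over $E$ and use convexity to restrict to diagonal $Q$.
\end{proof}

Sub-problem $l$ should hold a counter for a fraction $q_l$ of the time. Among sub-problems with $0<q_l<1$, the optimum equalizes the marginal values
\[
\frac{w_lC_l^2}{2\rho_l(\alpha_l+\rho_l)^2},\qquad \rho_l=\sqrt{\alpha_l^2+C_l^2q_l}.
\]
At large scale, sub-problems therefore start to receive memory in decreasing order of $w_lC_l^2/\alpha_l^3$. Under \eqref{eq:mi}, reverse water-filling orders them by $w_l(P_l(0)-P_l(1))$ instead, where $P_l$ is the scalar function above.

The two orders can be opposite. Take $\alpha_1=\alpha_2=1$, $(w_1,C_1^2)=(1,99)$ and $(w_2,C_2^2)=(6,3)$. The water-filling indices are $9/22$ and $1$, so the relaxation gives a small budget entirely to sub-problem 2. The true indices are $99$ and $18$, so a small $b$ should go entirely to sub-problem 1.

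\section{Concluding remarks}\label{sec:end}

We have determined the limiting optimal cost of finite-state prediction and control for stable LQG systems under slow drift. To first order, memory is spent on accumulating weak evidence, while storing the resulting estimate costs a bounded amount per coordinate. An optimal agent consequently rations which data it processes.

The result is asymptotic, and its lower-order terms can matter at moderate $h$. We have not determined the optimal cost for fixed $h$, or the shape of the transition at an integer $b$ for a single system. Unstable systems, unknown dynamics and nonlinear environments are natural next questions.

\appendix
\section{Cost of the finite-state agent}\label{app:agent}

We complete the proof of Lemma~\ref{lem:agent}. Constants may depend on the system and on $Q$, but not on $\tau$ or on $h\le\tau$.

\subsection{One block}

Consider a block that starts awake at $\xi=(\theta,z)$. Let $\ell$ be $h$ times its number of steps. That number is geometric, so $\E\ell=\tau$ and $\E\ell^p=O(\tau^p)$ for each $p$. The variables $\ell$ and $j$ are independent of each other, of $\xi$, and of the noises. Let $\xi^+$ be the value that $\xi$ would have at the end of the block if neither $a$ nor $z$ were bounded. In this subsection, $O(\cdot)$ for a random variable refers to its $L^4$ norm given $\xi$.

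The powers of $I+hA$ are uniformly bounded. So after $s$ steps of the block, $\theta_s-\theta=O(\sqrt{hs}+hs\|\xi\|)$. The rounding errors of the counter are martingale differences of size $O(\tau)$, so $\sqrt h$ times their sum is $O(\tau^{3/2})$. Rounding $z$ adds $O(\tau^2)$. With $E_j=U_jU_j^\top$, we obtain
\begin{equation}\label{eq:block}
\xi^+-\xi=\tau\mathbf A\xi+\zeta+\chi+O\big(\tau^{3/2}(1+\|\xi\|)\big),
\end{equation}
where, with sums taken over the block,
\begin{gather*}
\mathbf A=\begin{pmatrix}A&GK\\ PC^\top QC&A+GK-PC^\top QC\end{pmatrix},\\
\zeta=\sqrt h\begin{pmatrix}\sum_s\omega_s\\ PC^\top E_j\sum_s\nu_s\end{pmatrix},\qquad
\chi=\begin{pmatrix}(\ell-\tau)(A\theta+GKz)\\ PC^\top(\ell E_j-\tau Q)C\theta\end{pmatrix}.
\end{gather*}
Both $\zeta$ and $\chi$ have mean zero, with $\zeta=O(\sqrt\tau)$ and $\chi=O(\tau\|\xi\|)$. Since $E_j^2=E_j$, the covariance of $\zeta$ is $\tau\mathbf N$, where $\mathbf N=\diag(I,PC^\top QCP)$. In a block that starts asleep, the first row of \eqref{eq:block} holds with $z=0$.

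In the coordinates $(z,\theta-z)$, the matrix $\mathbf A$ is block triangular with diagonal blocks $A+GK$ and $A-PC^\top QC$. It is therefore Hurwitz.

Consider the stationary linear diffusion with drift matrix $\mathbf A$ and noise covariance $\mathbf N$. By \eqref{eq:ric}, its error $\theta-z$ has covariance $P$. Stationarity of $\theta^\top\Pi\theta$ and \eqref{eq:square} then show that its mean cost $\E c(\theta,Kz)$ is $J(Q)$. Let the symmetric matrix $\mathbf U$ solve the Lyapunov equation $2\xi^\top\mathbf U\mathbf A\xi=-c(\theta,Kz)$ for all $\xi$. Stationarity of $\mathcal U(\xi)=\xi^\top\mathbf U\xi$ gives $\tr(\mathbf U\mathbf N)=J(Q)$.

Let $\mathsf c$ be $h$ times the total cost of the block. By the bound on $\theta_s-\theta$, its conditional mean is $\tau c(\theta,Kz)+O(\tau^{3/2}(1+\|\xi\|^2))$, and its conditional $L^2$ norm is $O(\tau(1+\|\xi\|^2))$. For a block that starts awake, \eqref{eq:block} now gives
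\begin{equation}\label{eq:poisson}
\E[\mathsf c+\mathcal U(\xi^+)-\mathcal U(\xi)\mid\xi]=\tau J(Q)+O\big(\tau^{3/2}(1+\|\xi\|^2)\big).
\end{equation}

\subsection{Stability}

Choose positive definite quadratic forms $\mathcal V(\xi)$ and $\mathcal V_0(\theta)$ that strictly decrease along $\dot\xi=\mathbf A\xi$ and $\dot\theta=A\theta$, respectively. Scale $\mathcal V_0$ so that $\mathcal V_0(\theta)\le\mathcal V(\theta,z)$ for all $\theta,z$.

Expand $\mathcal V^2$ around $\xi$ and use \eqref{eq:block}. The linear term has mean at most $-c_1\tau\|\xi\|^4+O(\tau^{3/2}(1+\|\xi\|^4))$ for some $c_1>0$. The higher-order terms have mean $O(\tau(1+\|\xi\|^2)+\tau^2\|\xi\|^4)$. So for small $\tau$ and some $c_2>0$,
\[
\E[\mathcal V(\xi^+)^2\mid\xi]\le(1-c_2\tau)\mathcal V(\xi)^2+O(\tau).
\]
The same argument applies to $\mathcal V_0^2$ in a block that starts asleep.

Let $\xi_i$ be the actual value of $\xi$ at the start of block $i$. Let $\Psi_i$ equal $\mathcal V(\xi_i)^2$ if the agent is then awake, and the square of $\mathcal V_0$ at the latent state otherwise. Falling asleep can only lower this quantity. Waking has probability $\delta\tau$ and multiplies it by at most a constant. For a small enough constant $\delta$, we therefore have $\E\Psi_{i+1}\le(1-c_2\tau/2)\E\Psi_i+O(\tau)$. Hence
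\begin{equation}\label{eq:fourth}
\sup_i\E\|\xi_i\|^4=O(1).
\end{equation}

On blocks that start awake, $\|z^+\|$ and the maximum of $\sqrt h\,\|a\|$ over the block, both computed without truncation, have second moments $O(1)$. This follows from \eqref{eq:fourth} and Doob's inequality. So the probability of falling asleep at the end of block $i$ is $O(R^{-2})$. Let $\varrho_i$ be the probability that block $i$ starts asleep. Then $\varrho_0=0$ and $\varrho_{i+1}\le(1-\delta\tau)\varrho_i+O(R^{-2})$. With $R=\tau^{-2}$, this gives $\varrho_i=O(\tau^3)$ for all $i$.

\subsection{Long-run cost}

If block $i$ starts and ends awake, then $\xi_{i+1}=\xi_i^+$. The complementary event has probability $O(\tau^3)$. By Cauchy--Schwarz and \eqref{eq:fourth}, it contributes $O(\tau^{3/2})$ to the mean of each term in \eqref{eq:poisson}, and to that of $\mathcal U(\xi_{i+1})$. Thus
\[
\E\mathsf c_i+\E\mathcal U(\xi_{i+1})-\E\mathcal U(\xi_i)\le\tau J(Q)+O(\tau^{3/2}).
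\]
Summing, the first $i_0$ blocks have $\sum_{i<i_0}\E\mathsf c_i\le i_0(\tau J(Q)+O(\tau^{3/2}))+O(1)$.

Take $i_0=\lceil(1+\tau)hT/\tau\rceil$. The number of blocks that begin before time $T$ is one plus a binomial variable, so it exceeds $i_0$ with probability exponentially small in $T$. There are at most $T$ such blocks, and each $\mathsf c_i$ has bounded second moment. By Cauchy--Schwarz, the excess blocks contribute $o(1)$. Dividing by $hT$ and letting $T\to\infty$ bounds the cost by $(1+\tau)(J(Q)+O(\sqrt\tau))$. \qed

\end{document}
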